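# Gap-Dependent Regret for Intersecting Groups: A Square-Root Law for Fixed Slate Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform recommends $K$ of $n$ items to users from $G$ overlapping groups, and must compete on every group with that group's best fixed slate. Suppose there are at most $H$ exact intersections, where $2\le H\le 2^G$, and each prefers its best slate by a gap of at least $\Delta$. Learning every intersection separately can cost group regret of order $nH/\Delta$. We determine how far this can be improved. For fixed $K$, $n\ge 2K+4$, horizon $T\ge n$ and $\Delta\le 1/16$, the minimax value of the largest group regret is
$$\min\Big\{\sqrt{nT},\ \frac{n\,(\sqrt H+\min\{G,H\})}{\Delta}\Big\}$$
up to factors polylogarithmic in $nGT$. Regret polylogarithmic in $T$ therefore requires an exponential dependence on $G$, and the right dependence is $2^{G/2}$. With unequal gaps, the classical sum of inverse gaps is replaced by their Euclidean norm plus the sum of the $G$ largest. Our policy attains the gap-dependent bound at every time up to a known horizon, without knowing the gaps or the arrival rates.

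## 1 Introduction

A recommender serving overlapping demographic groups can promise each group the welfare of its best fixed slate, up to a small regret. Ling and Ziani [1] obtain such a guarantee with *Intersection-Fitting*, which runs UCB separately on each exact intersection of the groups. Their upper bound grows with the number of intersections while their lower bound does not, and they ask how far this dependence can be reduced. They also observe that group regret can become negative, because personalized slates can beat every fixed slate.

If regret of order $\sqrt T$ is acceptable, sleeping-bandit algorithms remove the dependence on the number of intersections [5]. However, a main attraction of UCB is that its regret almost stops growing when preferences are well separated. We ask what this stronger guarantee costs. We assume nothing about how an intersection's preferences relate to those of its groups, so it might seem that every intersection must be explored at the groups' expense. In fact, negative regret can pay for most of this exploration.

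**Summary of contributions.** Let $\Psi_G(v)$ be the Euclidean norm of a nonnegative vector $v$ plus the sum of its $G$ largest coordinates. Let $d$ be a vector of lower bounds on the intersections' gaps, and let $1/d$ be its coordinatewise inverse.

- Section 4 proves a lower bound of order $\min\{\sqrt{nT},\,n\Psi_G(1/d)\}$ for every policy, in the worst case over arrival rates and valuations. It requires $n\ge2K+4$, $T\ge n$ and all $d_i\le1/16$ (Theorem 2). On long enough horizons, Intersection-Fitting can pay the full sum, of order $n\sum_i1/d_i$ (Proposition 3).
- Section 5 gives a policy whose regret on every group is $O(K^3\log^6(2nGT)\cdot n\Psi_G(1/d))$, for arbitrary overlaps and arrival rates (Theorem 4). For fixed $K$, this determines the minimax rate up to logarithms in the range of the lower bound (Corollary 5).

## 2 Related Work

**Groupwise Regret:** Blum and Lykouris [2] obtain guarantees for overlapping groups through sleeping experts [3], and Acharya et al. [4] give oracle-efficient algorithms. With bandit feedback and $K=1$, the SE-EXP4 algorithm of Nguyen and Mehta [5] gives every group regret $O(\sqrt{nT\log(nG)})$. We use a slate version of this approach as a subroutine. These worst-case bounds do not exploit gaps.

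**Fast Rates without a Correct Benchmark:** Sun et al. [6] prove fast rates for supervised multi-group learning under a groupwise Bernstein condition. Their sufficient conditions make one benchmark predictor best throughout a group, whereas we allow a group's intersections to disagree arbitrarily. For binary classification with a margin, Bousquet and Zhivotovskiy [7], extending Ben-David and Urner [8], allow the best rule to lie outside the benchmark class. Their bound is linear in the combinatorial diameter of the class, which is $H$ for constant rules on $H$ points. Girard et al. [9] obtain fast best-in-class rates for contextual bandits under margin-type conditions, for a single population. To our knowledge, neither the $\sqrt H$ upper bound nor a matching lower bound appears in earlier work.

**Techniques:** Sums of inverse gaps go back to Lai and Robbins [10]. Proposition 3 adapts their change of measure in the finite-time form used by Lattimore [11]. Theorem 2 also uses the planted-arm argument of Auer et al. [12]. Our policy draws on successive elimination [13], Levin's strategy of sampling at many precisions (see [14]), and decision lists over groups [15]. Paying for exploration with earlier gains is familiar from conservative bandits [16] and incentivized exploration [17]. Our noisy tests follow the sparse-vector variant of Kaplan, Mansour and Stemmer [18] and the private set cover of Gupta et al. [19]. As in Dwork et al. [20], we use differential privacy to reuse one sample adaptively.

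## 3 Model

We use the model of [1], with valuations scaled to $[0,1]$.

**Users and intersections.** There are $G\ge1$ base groups and a universal group $0$. An intersection $\iota$ is an exact pattern of memberships. Let $\mathcal I_k$ be the set of intersections inside group $k$ that have positive arrival rate $p_\iota$. In each round $t=0,\dots,T-1$, where $T\ge2$, an intersection $\iota_t$ is drawn independently from $p$ and shown to the platform.

**Slates and feedback.** The platform serves a slate $S_t$ of $K$ distinct items, where $1\le K<n$. The user's valuation vector is a fresh draw from an unknown law on $[0,1]^n$ that depends on $\iota_t$. Only the valuations of served items are observed. Write $\mu_{\iota,j}$ for the mean of item $j$ in intersection $\iota$.

### 3.1 Benchmarks and Metrics

The *loss* of a slate is
$$\ell_\iota(S)=\max_{|S'|=K}\sum_{j\in S'}\mu_{\iota,j}-\sum_{j\in S}\mu_{\iota,j}.$$
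The *group regret* is $R_k(t)=\max_S R_k(t;S)$, where
$$R_k(t;S)=\mathbb E\sum_{u<t}\mathbf 1\{\iota_u\in\mathcal I_k\}\big(\ell_{\iota_u}(S_u)-\ell_{\iota_u}(S)\big).$$
The *intersection regret* of $\iota$ is the expected total loss on its rounds.

The *gap* $\Delta_\iota$ is the difference between the $K$-th and $(K+1)$-st largest item means. Equivalently, it is the second smallest slate loss, counted with multiplicity.

For a nonnegative vector $v$, let $\|v\|_{(m)}$ be the sum of its $m$ largest coordinates, or of all coordinates if there are fewer. Thus $\Psi_G(v)=\|v\|_2+\|v\|_{(G)}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1 (Minimax group regret).** Let $2\le H\le2^G$ and $0<d_1\le\dots\le d_H$. An instance consists of arrival rates and valuation laws. It belongs to $\mathfrak I(d)$ if its intersections of positive rate can be given distinct labels in $[H]$ so that the one labelled $i$ has gap at least $d_i$. Define
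$$\mathfrak R_T(d)=\inf_{\text{policies}}\ \sup_{\mathfrak I(d)}\ \max_k R_k(T).$$

## 4 The Structural Cost of Many Intersections

**Theorem 2 (Gap-dependent lower bound).** If $n\ge2K+4$, $T\ge n$ and $d_H\le1/16$, then
$$\mathfrak R_T(d)\ge c\,\min\big\{\sqrt{nT},\ n\Psi_G(1/d)\big\}.$$
This holds even if the policy knows the arrival rates.

The proof is in Appendix A.2. The two parts of $\Psi_G$ have different causes.

For the Euclidean norm, we give intersection $i$ a private favorite that takes about $n/d_i^2$ visits to find. Before then, searching for it brings no expected gain. The group therefore faces an ordinary bandit problem for about $T_1=n\sum_i d_i^{-2}$ rounds, at cost $\sqrt{nT_1}=n\|1/d\|_2$.

For the other part, an intersection that is itself a group must be explored, and the universal group pays for all such intersections. The next result makes this precise.

**Proposition 3 (Protecting intersections costs the sum).** Let $n\ge2K$ and $d_H\le1/16$. Take any $g\le H$ distinct intersections and put $\Lambda=\sum_{i\le g}1/d_i$. There is a finite family in $\mathfrak I(d)$, with common arrival rates supported on these intersections, such that every policy has, on some member, either an intersection regret of at least $T/(8\Lambda)$ or $R_0(T)\ge n\Lambda/120$.

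The proof is in Appendix A.1. Ling and Ziani [1] show that Intersection-Fitting has intersection regret at most $4\sqrt{2nKp_\iota T\ln(2T)}+2nK$. This is below $T/(8\Lambda)$ once $T\ge CnK\Lambda^2\ln(2T)$. Taking $g=H$, its worst-case group regret is then at least $n\|1/d\|_1/120$. To do much better, a policy must give up on some individual intersections while still protecting every group.

## 5 A Group-Aware Policy with Matching Regret

Define
$$\lambda_\iota=\min\big\{n/\Delta_\iota,\ \sqrt{np_\iota T}\big\},$$
with $n/0=\infty$. This measures the cost of learning intersection $\iota$ on its own.

**Theorem 4 (Gap-dependent upper bound).** Algorithm 3 knows only $n,K,G,T$. On every instance, for every group $k$ and every $t\le T$, it satisfies
$$R_k(t)\le CK^3\ln^6(2nGT)\,\Psi_G(\lambda).$$

The proof is in Appendix A.5.

**Corollary 5 (Minimax rate).** Under the assumptions of Theorem 2,
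$$c\ \le\ \frac{\mathfrak R_T(d)}{\min\{\sqrt{nT},\,n\Psi_G(1/d)\}}\ \le\ CK^3\ln^6(2nGT).$$
If all $d_i=\Delta$, then $\Psi_G(1/d)=(\sqrt H+\min\{G,H\})/\Delta$.

*Proof.* Theorem 2 gives the lower bound. On $\mathfrak I(d)$ we have $\Psi_G(\lambda)\le n\Psi_G(1/d)$, so Theorem 4 gives one upper bound. Running the learner of Lemma 6 on all rounds gives the other. ∎

### 5.1 Two Basic Learners

For a sufficiently large absolute constant $C_0$, set
$$L=\lceil C_0\ln(2nGT)\rceil,\quad \theta=\tfrac1{400},\quad \beta=\tfrac1{10L},\quad B=10KL^2,\quad M=6(G+1)B/\theta.$$

The *fallback* is a single learner shared by all intersections.

**Lemma 6 (Fallback).** There is a learner with the following property. Suppose it is handed a random number $N$ of rounds, each chosen using only the past and the current intersection. Then, for all $k,S,t$, these rounds contribute at most $7K\sqrt{nL\,\mathbb EN}$ to $R_k(t;S)$.

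The proof is a standard sleeping-experts argument, given in Appendix A.3. The second learner works inside one intersection.

> **Algorithm 1: Probe$(r)$**
>
> **Initialize:** Let $\mathcal C$ contain all slates.
>
> **For** each $w\in\{r,2r,4r,\dots\}$ with $w<K$, in decreasing order:
>
> 1. **Estimate:** For each item that occurs in a slate of $\mathcal C$, serve one such slate on $\lceil K^2L/w^2\rceil$ visits. Estimate the item's mean from these visits.
> 2. **Eliminate:** Delete every slate whose estimated value is more than $3w$ below the best estimate in $\mathcal C$.
>
> **Return** $\mathcal C$.

A *solo learner* is Probe$(1/T)$. It cannot finish within the horizon.

### 5.2 Pooling, Fitting and Deferring

The main step probes a small random part of a set $A$ of intersections and divides $A$ into three parts.

- A *pooled* intersection permanently receives a slate proposed by one of its groups.
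- A *fitted* intersection is assigned a solo learner. We fit only where every fixed slate of every group loses enough to pay for this.
- A *deferred* intersection is considered again later.

A *test with margin $x$* fires with probability $1/(1+e^{-\beta x})$, using fresh randomness. A *pass* sweeps repeatedly through all pairs $(k,S)$ in a fixed order. It tests each pair whose current region $Q$ is nonempty, and it ends after a sweep in which nothing fires.

> **Algorithm 2: One stage on a set $A$ with $|A|>M$, at scale $\varepsilon$**
>
> 1. **Probe:** Let $\rho=M/|A|$. For each $\iota\in A$, draw an independent uniform $U_\iota\in[0,1]$ and set $r_\iota=\varepsilon\max\{1,U_\iota/\rho\}$. Run Probe$(r_\iota)$ on the first visits of $\iota$ in the stage. Let $\mathcal C_\iota$ be its family of slates when the stage ends. Define
> $$z_\iota(S)=\mathbf 1\{S\notin\mathcal C_\iota\},\qquad y_\iota=\mathbf 1\{r_\iota=\varepsilon,\ |\mathcal C_\iota|\ge2\},\qquad f_\iota(S)=\max\{z_\iota(S),y_\iota\}.$$
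> 2. **Propose:** Start with $F=A$ and $P=\emptyset$. Run a pass with region $Q=F\cap\mathcal I_k$ and margin $B+\theta\rho|Q|-\sum_{\iota\in Q}z_\iota(S)$. On firing, move $Q$ from $F$ to $P$ and set $\pi_\iota=S$ for $\iota\in Q$.
> 3. **Audit:** Start with $A'=\emptyset$. Run a pass with region $Q=\{\iota\in P\cap\mathcal I_k:\pi_\iota\ne S\}$ and margin $B-4\theta\rho|Q|+\sum_{\iota\in Q}f_\iota(\pi_\iota)$. On firing, move $Q$ from $P$ to $A'$.
> 4. **Clean up:** Move every $\iota\in P$ with $z_\iota(\pi_\iota)=1$ to $A'$.
>
> **Return** the pooled set $P$ with its slates $\pi$, the fitted set $F$, and the deferred set $A'$.

Starting all solo learners at once would incur their full exploration cost before any gain appeared. We instead start them in waves of doubling size, so that earlier waves pay for later ones.

> **Algorithm 3: Pool–Fit–Defer**
>
> Send every round not otherwise assigned below to the fallback.
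>
> **For** each $i\ge1$ with $2^i\le T$, form a *bucket* after $2^i$ rounds. It contains the intersections that have arrived at least $L$ times and are in no earlier bucket. Set $q=L/2^{i+1}$ and let $A$ be the bucket. Buckets run in parallel.
>
> The bucket schedules $L$ consecutive stages at each scale $\varepsilon_s=2^{-s}$, for $s=0,1,\dots$. A stage at scale $s$ lasts $\tau_s=\lceil2^{34}nK^2L4^s/q\rceil$ rounds. **For** each scheduled stage:
>
> 1. **Stop if finished:** If $|A|\le M$, start solo learners for all of $A$ and stop. Otherwise, if the stage would end after time $T$, leave $A$ with the fallback and stop.
> 2. **Classify:** Run Algorithm 2. Let $t_0$ be the time at which the stage ends.
> 3. **Pool:** From $t_0$ onward, serve $\pi_\iota$ to each $\iota\in P$.
> 4. **Fit:** For each $\iota\in F$, independently draw $D_\iota\in\{0,\dots,L\}$ with $\Pr(D_\iota\le j)=2^{j-L}$. Start its solo learner at time $t_0+D_\iota\tau_s$.
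> 5. **Defer:** Replace $A$ by $A'$.

## 6 Discussion and Conclusion

Gaps do not remove the exponential cost of intersecting groups. Fix $n$, $K$ and $\Delta$ in the range of Theorem 2, and take $H=2^G$ and $T=\lceil nH/\Delta^2\rceil$. The regret is then $\Omega(2^{G/2})$ while $\log T=O(G)$. No bound polynomial in $G$ and $\log T$ is possible. However, the cost is only the square root of the $2^G$ that separate learning pays.

**Limitations.** The bounds differ by a factor $K^3$ and by logarithms, so they do not match for large slates or exponentially long horizons. The lower bound is a worst case over arrival rates and overlap structures, and it excludes very small catalogs. The upper bound is in expectation and is the same for all groups. The policy enumerates slates and has very large constants, and we report no experiments. It may also serve a suboptimal slate to a pooled intersection permanently. Proposition 3 shows that some sacrifice of intersection regret is necessary.

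**Future work.** The exact dependence on $K$ remains open, as does the rate for catalogs of two or three items.

## A Omitted Proofs

### A.1 Proof of Proposition 3: Protecting Intersections

We first record the tools used in both lower bounds. For $0\le X\le m$,
$$\Big|\sqrt{\mathbb E_{\mathbb P}X}-\sqrt{\mathbb E_{\mathbb P'}X}\Big|\le\sqrt{m\,\mathrm{KL}(\mathbb P\|\mathbb P')}.\tag{1}$$
This follows from the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\mathrm{KL}(\mathbb P\|\mathbb P')$. For Bernoulli means $x,y\in[3/8,5/8]$, we have $\mathrm{kl}(x,y)\le5(x-y)^2$.

View a policy as a kernel from the observed history and the current intersection to slates. The *count* of item $j$ in intersection $\iota$ is
$$p_\iota\sum_{t<T}\Pr(j\in S_t\mid\text{history before }t,\ \iota_t=\iota).$$
It is always at most $p_\iota T$, and it has the same expectation as the actual number of servings. By the chain rule, changing one item's law in one intersection gives a divergence equal to the expected count, under the first law, times the divergence of one observation. The same holds for stopped histories.

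As in [1], we use $K-1$ *anchor* items of constant value $1$. All other valuations are independent Bernoulli variables.

*Proof of Proposition 3.* Give intersection $i$ the rate $p_i=1/(d_i\Lambda)$, and put $m_i=p_iT$. In the null instance, one non-anchor item has mean $1/2$ everywhere. The other $n-K$ items, called rivals, have mean $1/2-d_i$ in intersection $i$. Instance $(i,j)$ raises rival $j$ to $1/2+d_i$ in intersection $i$ only. In all these instances, intersection $i$ has gap $d_i$.

Suppose every intersection regret in this family is below $T/(8\Lambda)=d_im_i/8$. Let $N_{ij}$ be the count of rival $j$ in intersection $i$. In the null instance, a slate loses at least $d_i$ per rival it contains, so $\mathbb E_0N_{ij}\le m_i/8$. In instance $(i,j)$, omitting $j$ loses at least $d_i$, so $\mathbb E_{ij}N_{ij}\ge7m_i/8$. By (1),
$$20d_i^2\,\mathbb E_0N_{ij}\ge\big(\sqrt{7/8}-\sqrt{1/8}\big)^2\ge1/3.$$
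In the null instance one slate is optimal everywhere. Hence
$$R_0(T)\ge\sum_{i,j}d_i\,\mathbb E_0N_{ij}\ge(n-K)\Lambda/60\ge n\Lambda/120.\qquad∎$$

### A.2 Proof of Theorem 2: Gap-Dependent Lower Bound

**Construction.** Let $b=\lfloor(n-K+1)/2\rfloor$, so that $b\ge\max\{3,n/4\}$. Set
$$h=\lceil H/2\rceil,\quad\sigma^2=\sum_{i\le h}d_i^{-2},\quad\gamma=2^{-20},\quad T_1=\min\{T,\gamma b\sigma^2\},\quad\delta=\sqrt{\gamma b/T_1}.$$
Then $\sigma^2\ge\|1/d\|_2^2/2$ and $\delta=\max\{\sqrt{\gamma b/T},1/\sigma\}\le1/16$.

Choose $h\le2^{G-1}$ intersections inside group 1. Give the $i$-th the rate $p_i=m_i/T$, where $m_i=T_1/(\sigma d_i)^2$. Put any remaining probability on one intersection outside group 1, with fixed deterministic valuations and gap $1$. With $e_i=d_i+\delta\le1/8$, we have
$$m_ie_i^2\le2m_id_i^2+2T_1\delta^2\le4\gamma b.\tag{2}$$

Call $b$ of the non-anchor items *risky* and the others *safe*. There are at least $b$ safe items. In intersection $i$, one risky item is *good* and has mean $1/2+e_i$. The other risky items are *bad* and have mean $1/2-e_i$. The good items are drawn uniformly and independently across intersections before play begins.

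In environment $0$, all safe items have mean $1/2$. In environment $s$, the safe item $s$ instead has mean $1/2+\delta$ throughout group 1. Every resulting instance lies in $\mathfrak I(d)$.

**Risky items bring no expected gain.** We claim that in each environment and each intersection $i$, the expected number of good servings is at most the expected number of bad servings.

Fix the good items of the other intersections. Let $\mathbb P_j$ be the law when $j$ is good in intersection $i$. Let $\mathbb P_*$ be the auxiliary law when all its risky items are bad. Let $N_j$ be the count of risky item $j$ in this intersection, and let $V=\sum_jN_j$. We must show that $\sum_j\mathbb E_j[2N_j-V]\le0$.

Stop after the first round in which the running value of $V$ reaches $10m_i$, and mark the stopped counts with bars. One round adds at most $Kp_i\le m_i$, so $\bar V\le11m_i$. On every path,
$$2N_j-V\le2\bar N_j-0.8\,\bar V.\tag{3}$$
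This is immediate if the threshold is never reached. Otherwise it follows from $2N_j\le2m_i\le0.2\bar V$ and $V\ge\bar V$.

Put $a_j=\mathbb E_*\bar N_j$ and $a=\sum_ja_j$. On stopped histories, $\mathrm{KL}(\mathbb P_*\|\mathbb P_j)\le20e_i^2a_j$. By (2), $11m_i\cdot20e_i^2\le\kappa^2b$ with $\kappa=1/32$. Applying (1) to $\bar N_j$ and to $\bar V$ gives
$$\sqrt{\mathbb E_j\bar N_j}\le(1+\kappa\sqrt b)\sqrt{a_j},\qquad\sqrt a\le\sqrt{\mathbb E_j\bar V}+\kappa\sqrt{ba_j}.$$
Taking Euclidean norms over $j$ yields
$$\sum_j\mathbb E_j\bar N_j\le(b^{-1/2}+\kappa)^2\,ba,\qquad\sum_j\mathbb E_j\bar V\ge(1-\kappa)^2\,ba.$$
Since $b\ge3$, we have $(b^{-1/2}+\kappa)^2\le0.4(1-\kappa)^2$. Together with (3), this proves the claim.

**The best safe item stays hidden.** From now on, laws and regrets are averaged over the good items. Compare the policy on group 1 with the anchors plus the safe item $s$. In environment $s$, a slate with $u\ge1$ non-anchor items falls short in intersection $i$ by exactly
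$$\tfrac12(u-1)+\delta\,\mathbf 1\{s\text{ is not served}\}+e_i(\#\text{bad}-\#\text{good}).$$
In environment $0$, the middle term is absent. By the claim, the last term has nonnegative expected total in both cases.

If the regret in environment $0$ is at least $T_1/4$, then it is at least $\delta T_1/4$. Otherwise, the expected number of non-anchor servings to group 1 in environment $0$ is at most $3T_1/2$. Let $X_s\le T_1$ be the total count of $s$ over group 1. Some safe item then has $\mathbb E_0X_s\le3T_1/(2b)\le T_1/2$.

By convexity of divergence, $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le5\delta^2\,\mathbb E_0X_s\le7.5\gamma$. So (1) gives $\mathbb E_sX_s\le3T_1/4$, and the regret in environment $s$ is at least $\delta T_1/4$. In either case, some choice of good items gives
$$R_1(T)\ge\delta T_1/4=\tfrac14\sqrt{\gamma bT_1}\ge c\min\{\sqrt{nT},\,n\|1/d\|_2\}.\tag{4}$$

**The $G$ largest coordinates.** If $\|1/d\|_2\ge\sqrt{T/n}$, then (4) proves the theorem. Otherwise, take the largest $g\le\min\{G,H\}$ with $\Lambda=\sum_{i\le g}1/d_i\le\sqrt{T/n}$. We have $g\ge1$. Because the terms are nonincreasing,
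$$\Lambda\ge\min\{\|1/d\|_{(G)},\tfrac12\sqrt{T/n}\}.$$
Apply Proposition 3 to the patterns $\{0,i\}$ for $1\le i\le g$. Each of these intersections is a whole group, so its intersection regret is a group regret. Since $T/(8\Lambda)\ge n\Lambda/8$, some group has regret at least $n\Lambda/120$.

The larger of this bound and (4) proves the theorem. The choice between the two constructions does not depend on the policy, so the arrival rates may be revealed. ∎

### A.3 The Basic Learners

*Proof of Lemma 6.* The learner restarts after $1,2,4,\dots$ of its own rounds. In an epoch of length $m$, set $\eta=\sqrt{L/(nm)}$ and give every pair $e=(k,S_e)$ weight $1$. A pair is awake when its group is active.

In each round, draw an awake pair from the distribution $\nu$ proportional to the weights, and serve its slate. Let $x_j>0$ be the probability that item $j$ is served, and let $v_j$ be its valuation. Put
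$$\hat c_j=(1-v_j)\mathbf 1\{j\in S_t\}/x_j,\qquad\hat c(S)=\sum_{j\in S}\hat c_j.$$
Multiply each awake weight by $\exp(-\eta\hat c(S_e))$, then rescale the awake weights to preserve their sum.

Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, the logarithm of the weight of an awake pair $(k,S)$ increases by at least
$$\eta\Big(\sum_e\nu_e\hat c(S_e)-\hat c(S)\Big)-\frac{\eta^2}2\sum_e\nu_e\hat c(S_e)^2.$$
The conditional mean of the bracket is the round's regret against $S$. The last sum is at most $K\sum_jx_j\hat c_j^2$, whose conditional mean is at most $Kn$. No weight exceeds the total weight $(G+1)\binom nK\le\exp(KL)$.

Conditional on starting, the epoch therefore contributes at most $KL/\eta+\eta Knm/2\le2K\sqrt{nLm}$, even if it is cut off at time $t$. Every epoch that starts has $m\le N$. A geometric sum and Jensen's inequality finish the proof. ∎

**Negligible terms.** We write $\xi$ for any quantity bounded by $(2nGT)^Ce^{-cL}$, where $c,C$ do not depend on $C_0$, and call it negligible. This form is preserved by square roots and by multiplication by fixed polynomials in $n,G,T,L$. We choose $C_0$ last, so that the final negligible term is at most $1$.

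Call a probe *accurate* if, in each phase $w$, every item estimate is within $w/K$ of its mean. For $r\ge1/T$, Hoeffding's inequality shows that inaccuracy has negligible probability.

**Lemma 7 (Probes).** An accurate Probe$(r)$ in intersection $\iota$ has the following properties.

1. It needs at most $3nK^2L/r^2$ visits and has total loss at most $40nK^2L/r$. Its output satisfies
$$\{S:\ell_\iota(S)\le r\}\subseteq\mathcal C\subseteq\{S:\ell_\iota(S)\le5r\}.\tag{5}$$
2. For every $a>0$, its loss in the first $v$ visits is at most $40nK^2L/a+10av$. Its total loss is also at most $400nK^2L/\Delta_\iota$.

*Proof.* The case $r\ge K$ is trivial. In phase $w$, slate estimates are accurate to within $w$. Thus slates of loss at most $r$ survive, and all survivors have loss at most $5w$. Slates served in phase $w$ have loss at most $10w$; this includes the first phase, where $K\le2w$.

Phase $w$ uses at most $2nK^2L/w^2$ visits, so it loses at most $20nK^2L/w$. Summing over phases proves part 1. For part 2, sum over $w>a$ and charge every other visit $10a$. Finally, phases with $10w<\Delta_\iota$ lose nothing. ∎

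Taking $a=\sqrt{n/(p_\iota T)}$ shows that a solo learner has expected loss at most $CK^2L\lambda_\iota+\xi$.

### A.4 Analysis of One Stage

The regions in Algorithm 2 depend on the same probes that are used to test them. The next lemma shows that this adaptivity costs only a factor of two.

Call $Z_\iota=(r_\iota,\mathcal C_\iota)$ the *report* of $\iota$. Let $\omega$ be the sequence of test outcomes in both passes. It determines all regions, the set $F$, and the slates $\pi_\iota$.

**Lemma 8 (Reusing the probes).** Suppose the reports are independent. Let $Z'_\iota$ be a copy of $Z_\iota$ that is independent of everything else. For every function $g$ with values in $[0,1]$,
$$\mathbb Eg(\omega,Z_\iota)\le2\,\mathbb Eg(\omega,Z'_\iota)+2e^{-L}.$$
The same inequality holds with the two expectations exchanged.

*Proof.* Fix two lists of reports that differ only at $\iota$. Let $\mathbb P$ and $\mathbb P'$ be the resulting laws of $\omega$. Given the earlier outcomes, a test has the same margin under both laws unless its region contains $\iota$. In that case the margins differ by at most $1$.

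Such a change alters the firing probability by a factor of at most $e^\beta$. It also alters
$$\phi=-\ln\Pr(\text{no firing})=\ln(1+e^{\beta x})$$
by a factor of at most $e^\beta$, because $\ln(1+ay)\le a\ln(1+y)$ for $a\ge1$ and $y\ge0$.

In each pass, once a test containing $\iota$ fires, $\iota$ appears in no further region of that pass. So at most two such tests fire in total. Let $\Phi(\omega)$ be the sum of $\phi$, computed under $\mathbb P$, over the tests that contain $\iota$ and do not fire. Then
$$\mathbb P(\omega)\le\exp\big(2\beta+(e^\beta-1)\Phi(\omega)\big)\,\mathbb P'(\omega).$$

Within a pass, take the exponential of the running sum of these $\phi$, and set it to zero once a test containing $\iota$ fires. This is a nonnegative $\mathbb P$-martingale with mean $1$. By the maximal inequality, the sum exceeds $L$ with probability at most $e^{-L}$. Thus $\mathbb P(\Phi>2L)\le2e^{-L}$.

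Since $2\beta+2L(e^\beta-1)\le0.6<\ln2$, every $[0,1]$-valued function $X$ of $\omega$ satisfies $\mathbb E_{\mathbb P}X\le2\mathbb E_{\mathbb P'}X+2e^{-L}$. Now condition on all reports and on $Z'_\iota$. Compare the run using $Z_\iota$ with the run using $Z'_\iota$, in either direction. Averaging and using the exchangeability of $Z_\iota$ and $Z'_\iota$ gives both claims. ∎

**Lemma 9 (One stage).** Condition on the history at the start of a stage that Algorithm 3 runs at scale $\varepsilon$. Suppose $q\le p_\iota\le8q$ for all $\iota\in A$. Then, for every group $k$ and slate $S$,
$$\mathbb E\sum_{\iota\in F\cap\mathcal I_k}\big(\varepsilon/800-\ell_\iota(S)\big)\le\xi,\tag{6}$$
$$\mathbb E\sum_{\iota\in P\cap\mathcal I_k}p_\iota\big(\ell_\iota(\pi_\iota)-\ell_\iota(S)\big)\le\xi,\tag{7}$$
$$\mathbb E|A'|\le|A|/2+100\,\#\{\iota\in A:\Delta_\iota\le5\varepsilon\}+\xi.\tag{8}$$
The probes have expected total loss at most $40MnK^2L^2/\varepsilon+\xi$.

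*Proof.* The quantities $|A|$, $1/\rho$ and $1/\varepsilon$ are all at most $T$.

**Ideal reports.** Give each intersection an independent infinite sequence of valuations, and run its probe to completion on that sequence. If the probe is inaccurate, replace its output by $\{S:\ell_\iota(S)\le r_\iota\}$. These ideal reports are independent and always satisfy (5).

Each intersection expects at least $2^{34}nK^2L/\varepsilon^2$ visits in the stage. By Lemma 7 and a Chernoff bound, the real and ideal reports agree except with negligible probability. We may therefore work with the ideal reports.

The bound on probe loss follows from Lemma 7 and
$$\mathbb E[1/r_\iota]=\rho\big(1+\ln(1/\rho)\big)/\varepsilon\le\rho L/\varepsilon.$$
For a fixed slate $S$, write $\bar z_\iota(S)=\mathbb Ez_\iota(S)$ and $\bar f_\iota(S)=\mathbb Ef_\iota(S)$. By (5),
$$\bar z_\iota(S)\le\Pr(r_\iota<\ell_\iota(S))\le\rho\,\ell_\iota(S)/\varepsilon,\qquad\mathbb Ey_\iota\le\rho\,\mathbf 1\{\Delta_\iota\le5\varepsilon\}.\tag{9}$$

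**Accuracy of the tests.** Each group fires at most once in the proposal pass. It fires at most twice in the audit: after its first firing, all its remaining members of $P$ have the same slate, so a second firing removes them all. There are therefore $O(G^2n^K)$ tests.

A test with margin below $-B$ fires with probability at most $e^{-KL}$. A test with margin above $B$ fails to fire with at most the same probability. Outside an event of negligible probability, all of the following hold.

| Test | If it fires | If it does not fire |
|---|---|---|
| Proposal | $\sum_Qz_\iota(S)\le\theta\rho\lvert Q\rvert+2B$ | $\sum_Qz_\iota(S)\ge\theta\rho\lvert Q\rvert$ |
| Audit | $\sum_Qf_\iota(\pi_\iota)\ge4\theta\rho\lvert Q\rvert-2B$ | $\sum_Qf_\iota(\pi_\iota)\le4\theta\rho\lvert Q\rvert$ |

**Proof of (6).** Nothing fires in the last proposal sweep. Apply Lemma 8 to each function $\mathbf 1\{\iota\in F\}z_\iota(S)$, and then use (9):
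$$\theta\rho\,\mathbb E|F\cap\mathcal I_k|\le\mathbb E\sum_{F\cap\mathcal I_k}z_\iota(S)+\xi\le\frac{2\rho}\varepsilon\,\mathbb E\sum_{F\cap\mathcal I_k}\ell_\iota(S)+\xi.$$
Since $\theta/2=1/800$, this is (6).

**Proof of (7).** Call a slate *clear* for $\iota$ if every other slate has loss greater than $\varepsilon$. A clear slate is optimal, so it always belongs to $\mathcal C_\iota$.

Suppose $S'$ is not clear. When $r_\iota=\varepsilon$, some other slate survives, so $f_\iota(S')=1$. Hence $\bar f_\iota(S')\ge\rho$. Also, $z_\iota(S')=1$ whenever $5r_\iota<\ell_\iota(S')$. This leaves two cases.

- If $\ell_\iota(S')\le5\varepsilon/\rho$, these two facts give $\bar f_\iota(S')\ge\rho\,\ell_\iota(S')/(5\varepsilon)$.
- If $\ell_\iota(S')>5\varepsilon/\rho$, then $z_\iota(S')=1$ always. The clean-up step prevents $\iota$ from being pooled with $S'$.

Let $Q$ be the region of $(k,S)$ at the end of the audit. Only members of $Q$ contribute to (7). If $\pi_\iota$ is clear, then $\iota$ stays in $P$ and contributes at most $-q\varepsilon$. Otherwise, whether or not it stays in $P$, it contributes at most
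$$40q\varepsilon\bar f_\iota(\pi_\iota)/\rho\le q\varepsilon\big(41\bar f_\iota(\pi_\iota)/\rho-1\big).$$
The sum in (7) is therefore at most $q\varepsilon\big(41\rho^{-1}\sum_Q\bar f_\iota(\pi_\iota)-|Q|\big)$.

By the reverse direction of Lemma 8 and the last audit sweep,
$$\mathbb E\sum_Q\bar f_\iota(\pi_\iota)\le2\,\mathbb E\sum_Qf_\iota(\pi_\iota)+\xi\le8\theta\rho\,\mathbb E|Q|+\xi.$$
Since $41\cdot8\theta<1$, (7) follows.

**Proof of (8).** Sum the inequalities for the fired audits. Each intersection removed in the clean-up has $f_\iota(\pi_\iota)=1\ge4\theta\rho$, so
$$4\theta\rho|A'|\le\sum_{A\setminus F}f_\iota(\pi_\iota)+4(G+1)B.$$
Summing the inequalities for the fired proposals gives
$$\sum_{A\setminus F}z_\iota(\pi_\iota)\le\theta\rho|A|+2(G+1)B.$$
Use $f_\iota\le z_\iota+y_\iota$ and $6(G+1)B=\theta\rho|A|$ to obtain $4\theta\rho|A'|\le2\theta\rho|A|+\sum_Ay_\iota$. Taking expectations and applying (9) proves (8). ∎

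### A.5 Proof of Theorem 4: Gap-Dependent Upper Bound

Fix $k$, $S$ and $t\le T$. We split $R_k(t;S)$ according to how each round is served.

**Buckets have comparable rates.** Consider the bucket formed after $2^i$ rounds. Call it *regular* if $q\le p_\iota\le8q$ for all its members.

If $p_\iota<q$, then $2^ip_\iota<L/2$. A union bound over one arrival and a Chernoff bound for the others show that $\iota$ has $L$ arrivals by then with probability at most $Tp_\iota e^{-cL}$. These probabilities sum to at most $Te^{-cL}$.

If $p_\iota>8q$, then $2^{i-1}p_\iota>2L$. So $\iota$ joined an earlier bucket except with probability $e^{-cL}$, and there are at most $T$ such intersections.

Irregular buckets thus contribute negligibly to the regret and to all expected counts below. There are at most $L$ buckets, each with at most $L$ scales. To analyze one, we condition on the history when it is formed and assume that it is regular. Its schedule is deterministic.

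**Pooled rounds.** A stage ending at $t_0$ contributes $(t-t_0)_+$ times the left side of (7). This is at most $\xi$.

**Solo learners of fitted intersections.** Consider a stage at scale $\varepsilon$, of length $\tau$, ending at $t_0$. For $\iota\in F$, let $u=(t-t_0-D_\iota\tau)_+$ be the time elapsed since its solo learner started. The mean $\bar u$ does not depend on $\iota$ or on $F$. Moreover,
$$\Pr(u>0)\le2\bar u/\tau+2^{-L}.$$
Indeed, if the largest delay with $u>0$ is $j\ge1$, then $u\ge\tau$ whenever $D_\iota\le j-1$. That event has probability $\Pr(u>0)/2$. Otherwise $\Pr(u>0)\le2^{-L}$.

Apply Lemma 7 with $a=2^{-17}\varepsilon$. Given $F$, the solo learner of $\iota\in F\cap\mathcal I_k$ contributes at most
$$\frac{40nK^2L}a\Pr(u>0)+\big(10a-\ell_\iota(S)\big)p_\iota\bar u+\xi\ \le\ q\bar u\Big(\frac{160\,\varepsilon}{2^{17}}-\ell_\iota(S)\Big)+\xi.$$
Since $160/2^{17}<1/800$, summing over $F\cap\mathcal I_k$ and applying (6) bounds the total by $\xi$.

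**The active set shrinks.** Call scale $s$ *reached* if its scheduled start is at most $T$. Let $A_s$ be the set $A$ at that time, taken to be empty if the bucket has stopped. Let $h_s$ count the bucket's members with $\Delta_\iota\le10\cdot2^{-s}$. Then
$$\mathbb E|A_s|\le200h_s+\xi.\tag{10}$$
For $s=0$, this holds because all gaps are at most $1$. For $s\ge1$, iterate (8) through the $L$ stages of scale $s-1$. The initial term is at most $2^{-L}T$, which is negligible.

**Probes and the remaining solo learners.** Consider a scale at which some stage fits within the horizon. Then $\tau_s\le T$, so $n4^s\le qT$. Every intersection counted by $h_s$ therefore has $\lambda_\iota\ge n2^s/10$.

Probes occur at this scale only if $|A_s|>M$. By (10) and Markov's inequality,
$$M\Pr(|A_s|>M)\le200\min\{M,h_s\}+\xi.$$
Summing Lemma 9 over these scales bounds the bucket's probe loss by
$$CK^2L^3\sum_sn2^s\min\{M,h_s\}+\xi\ \le\ CK^2L^3\|\lambda\|_{(M)}+\xi.$$
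For the last step, charge scale $s$ to the $\min\{M,h_s\}$ largest coordinates of $\lambda$. A coordinate $\lambda_\iota$ is charged only when $n2^s\le10\lambda_\iota$, so its total charge is at most $20\lambda_\iota$.

The solo learners started in step 1 of Algorithm 3 number at most $M$, and they lose at most $CK^2L\|\lambda\|_{(M)}+\xi$. A round's regret against $S$ is at most its loss. Since $M/G\le CKL^2$, these rounds contribute, over all buckets, at most
$$CK^2L^4\|\lambda\|_{(M)}+\xi\le CK^3L^6\|\lambda\|_{(G)}+\xi.\tag{11}$$

**Fallback rounds.** We bound their expected number, using $\lambda_\iota^2/n=\min\{n/\Delta_\iota^2,\,p_\iota T\}$.

An intersection joins a bucket within twice the time of its $L$-th arrival, unless the horizon ends first. Its expected number of visits before joining is thus at most $\min\{2L,p_\iota T\}\le2L\lambda_\iota^2/n$.

After it joins, each of its fallback visits occurs within $2L\tau_s$ rounds of the start of some reached scale $s$ with $\iota\in A_s$. This window covers the $L$ stages of the scale and any subsequent delay. The set $A_s$ is determined when the window opens. By (10), the bucket's expected number of fallback visits is at most
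$$\sum_{s\text{ reached}}8q\min\{2L\tau_s,T\}\,\mathbb E|A_s|\le CK^2L^2\sum_{s\text{ reached}}h_s\min\{n4^s,qT\}+\xi.$$
A reached scale $s\ge1$ has $\tau_{s-1}\le T$, and hence $n4^s\le qT$. An intersection is counted by $h_s$ only when $4^s\le100/\Delta_\iota^2$. Summing geometrically, each intersection contributes at most $C\lambda_\iota^2/n$ to the last sum.

The buckets are disjoint, so the total number $N$ of fallback rounds satisfies $\mathbb EN\le CK^2L^2\|\lambda\|_2^2/n+\xi$. By Lemma 6, these rounds contribute at most
$$CK^2L^{3/2}\|\lambda\|_2+\xi.\tag{12}$$

**Conclusion.** Adding (11), (12) and the negligible terms gives
$$R_k(t;S)\le CK^2L^{3/2}\|\lambda\|_2+CK^3L^6\|\lambda\|_{(G)}+1.$$
Finally, $\|\lambda\|_2^2\ge\min\{n^2,nT\}\ge1$, so the additive constant can be absorbed. Maximizing over $S$ proves the theorem. ∎
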